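# Width-Dependent Variance and Minimax Regret for CMDPs with Step-Wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the shape of the safe subgraph limits return variance, and hence regret, in episodic tabular Markov decision processes with step-wise constraints. Suppose that safe paths contain at most $B$ stochastic transitions and that the successors of each transition differ in value by at most $\Phi$. The best known bound on the transition variance over horizon $H$ is of order $\min\{H^2,B\Phi^2\}$. We show that this bound misses a further parameter, the *width* $W$, which is the largest number of safely reachable states at one step. Up to universal constants, the largest possible variance is

$$\Lambda=\min\{H^2,\ B\Phi^2,\ HW^{1/2}\Phi^{3/2},\ HW^{3/2}\Phi\}.$$

With deterministic rewards and $A$ actions, the minimax regret over a large number $K$ of episodes is $\widetilde\Theta(\sqrt{WAHK\Lambda})$. The SVAE algorithm of Zuo et al. attains this rate without knowing $W$, $B$ or $\Phi$. For large spans, the minimax regret grows first as $W^{5/4}$, then as $W^{3/4}$, and only afterwards as the usual $W^{1/2}$.

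## 1 Introduction

A step-wise constraint requires the mean cost of every decision to stay below a threshold. The policies that satisfy it are those that remain in a *safe subgraph* of the transition graph (Shi et al., 2023; Xiong et al., 2023).

Zuo et al. (2026) showed that this subgraph controls the variance relevant to learning. They bound the transition variance by $B\Phi^2/4$, where $B$ is the branching depth and $\Phi$ is the successor-value span, and they derive a corresponding regret bound. They also show that the variance bound is attained when $\Phi=1$. Their example tosses a coin, pays out the result in one step, and starts again.

That example does not scale to large spans. Rewards are at most one per step, so a value difference of $\Phi$ takes $\Phi$ steps to pay out. Until then, the state must remember it. Frequent large branchings therefore compete for states, and constraints may confine the agent to a long, narrow corridor. We ask:

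> *(i) How much variance can a safe subgraph of given width, branching depth and span carry?*
>
> *(ii) What is the minimax regret over such subgraphs?*

We answer the first question up to constants and the second up to logarithmic factors.

- **Width-dependent variance bound.** In Section 3.1, we bound the transition variance of every safe policy by $55\Lambda$. This improves the known bound by a factor of order up to $\sqrt H$.

- **Tightness in every regime.** In Section 3.2, we construct instances with variance $\Omega(\Lambda)$ whenever $W$ and $B$ exceed a universal constant. It follows that the known bound is tight for all $B$ and $\Phi$ exactly when $W=\Omega(\sqrt H)$.

- **Improved regret bound.** In Section 4.1, we reduce the leading term in the regret bound of SVAE from $\sqrt{SAHK\min\{H^2,B\Phi^2\}}$ to $\sqrt{WAHK\Lambda}$. The other terms are unchanged.

- **Regret lower bound.** In Section 4.2, we show that no algorithm improves this leading term by more than logarithmic factors, even if it ignores the constraints.

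### 1.1 Related Work

**Step-wise safety.** The closest work is Zuo et al. (2026). We use their model, their graph parameters, and their analysis of SVAE in terms of accumulated variance. Their lower bound for the variance term uses spans of order at most one and variance $O(H)$. It does not address the optimality of their graph-dependent bound for larger spans.

**Variance-dependent regret.** The worst-case rate for episodic MDPs is $\sqrt{SAH^3K}$ (Azar et al., 2017; Domingues et al., 2021; Zamir et al., 2026). Zanette and Brunskill (2019) bound regret through the range of the optimal value over successors, charging variance $H\Phi^2$ per episode. Zhou et al. (2023) and Zhang et al. (2025) give sharp bounds in terms of the variance itself. These results take the variance as given, whereas we determine how large the graph allows it to be. Our lower bound uses the waiting action of Domingues et al. (2021).

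**Mass movement and scheduling.** Paterson et al. (2009) proved that $n$ blocks can overhang a table by at most $O(n^{1/3})$. They compare the second moment of a distribution with its *spread*, the mean distance between two independent samples up to normalization. Florescu et al. (2018) study the resulting controlled diffusion problem on graphs. The third term of $\Lambda$ adapts the spread argument to a process with drift. The fourth term needs a confinement argument on a longer time scale. Our construction schedules its random walks in a recursive order, an idea from cache-oblivious stencil computation (Frigo and Strumpen, 2005).

## 2 Problem Formulation

**Episodic CMDP.** A constrained MDP (CMDP) has $S$ states, $A\ge2$ actions, horizon $H$, and initial state $s_1$. Its kernels $P_h$, rewards $r_h\in[0,1]$ and mean costs $c_h\in[0,1]$ are unknown and may depend on the step $h$. The threshold $\tau$ is known. Before episode $k$, the learner selects a deterministic Markov policy $\pi^k$. It then observes the states, rewards and cost samples along the trajectory.

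We assume that rewards are deterministic, so all return variance comes from transitions. A *vertex* is a pair $x=(s,h)$, and $x_1=(s_1,1)$. We write $V^\pi(x)$ for the value of $\pi$ at $x$ and $\mu^\pi(x)$ for the probability that $\pi$ visits $x$.

**Safe subgraph.** All vertices at step $H+1$ are safe. An action is safe if its mean cost is at most $\tau$ and all its possible successors are safe. A vertex at step $h\le H$ is safe if it has a safe action. A *safe path* starts at $x_1$ and follows positive-probability transitions of safe actions. A policy is safe if all its trajectories are safe paths.

**Assumption 1 (Feasibility).** The vertex $x_1$ is safe.

Backward induction over safe actions gives a policy $\pi^\star$ that is optimal at every safe vertex. We denote its value by $V^\star$.

**Graph parameters.** The first two notions below are from Zuo et al. (2026).

- The *branching depth* $B$ is the largest number of transitions with more than one possible successor on a safe path.
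- The *span* $S^\pi$ is the largest difference in $V^\pi$ between two successors of an action that $\pi$ takes with positive probability. The span $S^\star$ is defined in the same way using $V^\star$ and all actions on safe paths.
- The *width* $W\le S$ is the largest number of vertices at one step that lie on safe paths.

The transition variance of $\pi$, which equals the variance of its return, is

$$\mathsf V^\pi:=\sum_x\mu^\pi(x)\,\mathrm{Var}_{y\sim P(\cdot\mid x,\pi(x))}\big(V^\pi(y)\big).$$

**Performance metric.** The regret is $\mathcal R(K):=\sum_{k=1}^K\big(V^\star(x_1)-V^{\pi^k}(x_1)\big)$. The symbols $\lesssim$, $\asymp$, $O$ and $\Omega$ hide universal constants. A tilde also hides logarithms of $S,A,H,K$ and $1/\delta$.

## 3 Width and Transition Variance

Our results are stated in terms of

$$\Lambda(W,H,B,\Phi):=\min\{H^2,\ B\Phi^2,\ HW^{1/2}\Phi^{3/2},\ HW^{3/2}\Phi\}.$$

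### 3.1 Variance Bound

**Theorem 1 (Width-dependent variance bound).** *Under Assumption 1, every safe policy satisfies $\mathsf V^\pi\le55\,\Lambda(W,H,B,S^\pi)$.*

Along a trajectory, the value moves by martingale increments and decreases by the rewards collected. The increments spread out its distribution. Since the final value is zero, the rewards must undo all of this spreading, and they total at most $H$. On a narrow graph, two independent trajectories often occupy the same vertex, and branching there increases the spread quickly. This gives the third term of $\Lambda$.

The fourth term uses the limit of one unit of reward per step. During $\Phi$ consecutive steps, all reachable values stay within $O(\Phi)$ of just $W$ points. These steps therefore act as one martingale move confined to a set of length $O(W\Phi)$. The proof is in Appendix A.

**Remark 1.** The span cannot be replaced by the largest conditional standard deviation. Consider a two-state chain that earns reward one until it fails, and fails with probability $\min\{1/H,\Phi^2/H^2\}$ at each step. Every conditional variance is at most $\Phi^2$, yet the return variance has order $\min\{H^2,H\Phi^2\}$.

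### 3.2 Tightness

Fix $S\ge W$, $A\ge2$ and $H$. Let $\mathfrak M(W,B,\Phi)$ be the class of feasible CMDPs with deterministic rewards, width at most $W$, branching depth at most $B$, and $S^\star\le\Phi$.

**Theorem 2 (Tightness).** *There is a universal constant $C_0$ with the following property. Let $W\ge C_0$, $C_0\le B\le H$ and $0<\Phi\le H$. Then $\mathfrak M(W,B,\Phi)$ contains an instance in which every policy is safe, has $S^\pi\le\Phi$, and has $\mathsf V^\pi=\Omega(\Lambda(W,H,B,\Phi))$.*

The obvious construction is a random walk on $W$ values spaced $\Phi$ apart, and it suggests a limit of order $HW\Phi$. Theorem 2 exceeds this by a factor of up to $\sqrt W$. Our walk has a range much longer than $W\Phi$, and its states are lent to one part of that range at a time. Trajectories elsewhere wait. While waiting, they collect the low-order digits of their value as reward, which lets their states merge. Appendix B gives the construction.

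If $W\ge\sqrt H$, then $\Lambda=\min\{H^2,B\Phi^2\}$, so the bound of Zuo et al. is tight up to constants for all spans. If $W=o(\sqrt H)$, it is loose at $B=H$ and $\Phi=\sqrt H$. For constant width, the variance at these parameters is $O(H^{3/2})$, while their bound has order $H^2$.

## 4 Learning Guarantees

### 4.1 Regret Upper Bound

SVAE eliminates actions using cost confidence bounds and observed successors, and plans over the remaining actions with empirical Bernstein bonuses. Its guarantee involves the safety identification complexity $\mathcal C$ of Zuo et al. (2026, Section 3.3). This quantity does not depend on the rewards, and it is zero when all actions are safe.

**Theorem 3 (Regret bound).** *Under Assumption 1, with probability at least $1-2\delta$, SVAE with confidence parameter $\delta$ satisfies*

$$\mathcal R(K)\le\widetilde O\Big(\sqrt{WAHK\,\Lambda(W,H,B,S^\star)}+S\sqrt{AH^3\min\{K,\mathcal C\}}+S^2AH^2\Big).$$

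The last two terms are those of Zuo et al. (2026, Corollary 1). Their constraint violation bounds also continue to hold, because the algorithm is unchanged.

Theorem 3 needs more than Theorem 1. Regret depends on the variance of $V^\star$ along the learner's trajectories, and a suboptimal action can lower $V^\star$ by much more than one in a single step. We show that the extra variance from such actions can be charged to regret. The proof is in Appendix C.

### 4.2 Regret Lower Bound

**Theorem 4 (Lower bound).** *Assume the parameter conditions of Theorem 2, and let $K\ge WAHB$. For every algorithm, there is an instance in $\mathfrak M(W,B,\Phi)$ with $\mathcal C=0$ on which*

$$\mathbb E[\mathcal R(K)]=\Omega\Big(\sqrt{WAHK\,\Lambda(W,H,B,\Phi)}\Big).$$

Large variance alone does not give this bound. The variance must also be shared among order $WAH$ unknown parameters. We obtain this from the same spread inequality that proves Theorem 1. The proof is in Appendix D.

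Combining Theorem 4 with Theorem 3 at $\delta=1/(KH)$ gives the minimax rate.

**Corollary 1 (Minimax regret).** *Assume the conditions of Theorem 4, let $\Gamma\ge0$, and let $K\ge(S^2H^2\Gamma+S^4AH^3)/(W\Lambda)$. The minimax expected regret over instances in $\mathfrak M(W,B,\Phi)$ with $\mathcal C\le\Gamma$ is $\widetilde\Theta(\sqrt{WAHK\Lambda})$.*

For example, $B=H$ and $1\le\Phi\le\sqrt H$ give the following rates.

| Width | Largest variance | Minimax regret divided by $H\sqrt{AK}$ |
|---|---|---|
| $W\le\sqrt\Phi$ | $HW^{3/2}\Phi$ | $W^{5/4}\Phi^{1/2}$ |
| $\sqrt\Phi\le W\le\Phi$ | $HW^{1/2}\Phi^{3/2}$ | $W^{3/4}\Phi^{3/4}$ |
| $W\ge\Phi$ | $H\Phi^2$ | $W^{1/2}\Phi$ |

Taking $S=W$ and zero costs gives the same rates for unconstrained MDPs. Thus, under a bound on the successor-value span, minimax regret can grow faster than linearly in the number of states. We do not claim that the threshold on $K$ in Corollary 1 is optimal.

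## Appendix A: Variance Upper Bound

We first show that a confined martingale move increases the spread. We then prove a variance bound general enough for both Theorem 1 and Theorem 3.

### A.1 Spread of a Confined Martingale

For a finitely supported random variable $X$, define its spread as $G(X):=\mathbb E|X-X'|$, where $X'$ is an independent copy. Paterson et al. (2009, Lemma 5.2 of the arXiv version) prove an inequality of the following type for moves that push all mass in an interval to its endpoints. We need arbitrary moves on a union of intervals, and we use the potential functions of Chacon and Walsh (1976).

**Lemma A.1.** *Let $(Y,Z)$ be finitely supported with $\mathbb E[Z\mid Y]=Y$. Then $G(Z)\ge G(Y)$. Suppose also that the interval between $Y$ and $Z$ always lies in a fixed closed set $U$ of measure at most $u$. Then*

$$G(Z)-G(Y)\ge\frac{2\,(\mathbb E(Z-Y)^2)^2}{u^3}.$$

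*Proof.* Let $\psi(t):=\mathbb E|Z-t|-\mathbb E|Y-t|$. This function is continuous and piecewise linear. For $t$ outside the support of $Y$,

$$|Z-t|-|Y-t|=\operatorname{sign}(Y-t)(Z-Y)+2|Z-t|\,\mathbf 1\{t\text{ lies between }Y\text{ and }Z\}.$$

The first term on the right has mean zero. Hence $\psi\ge0$, $\psi$ vanishes outside $U$, and $\int\psi=\mathbb E(Z-Y)^2$.

Expanding with an independent copy of $(Y,Z)$ gives $G(Z)-G(Y)=\mathbb E\psi(Y)+\mathbb E\psi(Z)\ge0$. Almost everywhere, $\psi'(t)=2(\mathbb P(Z\le t)-\mathbb P(Y\le t))$. Integration by parts therefore gives

$$G(Z)-G(Y)\ge\mathbb E\psi(Y)-\mathbb E\psi(Z)=\frac12\int(\psi')^2.$$

Finally,

$$\int\psi\le u\sup\psi\le\frac u2\int|\psi'|\le\frac{u^{3/2}}2\Big(\int(\psi')^2\Big)^{1/2}.$$

Combining the last two displays proves the claim. ∎

### A.2 A General Variance Bound

Consider a set of vertices containing $x_1$. Each of its nonterminal vertices has a nonempty set of *allowed* actions, whose successors remain in the set. Suppose there are at most $W$ vertices at each step and at most $B$ stochastic transitions on each allowed path from $x_1$.

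Let $F$ map these vertices to $[0,H]$ and vanish at step $H+1$. Define the *drift* $d(x,a):=F(x)-\mathbb E_{y\sim P(\cdot\mid x,a)}F(y)$. Assume the following.

1. Every allowed action has nonnegative drift, and the values of $F$ on its successors differ by at most $\Phi$.
2. Every nonterminal vertex has an allowed action with drift at most one.

Fix a policy that uses allowed actions, and let $\mu$ be its occupancy. Let $v(x)$ be the variance of $F$ at the successor of $x$ under this policy. Along its trajectory, let $X_h$ be the value of $F$ at step $h$ and let $d_h$ be the drift.

**Proposition A.2.** *With $\Lambda=\Lambda(W,H,B,\Phi)$,*

$$\sum_x\mu(x)^2v(x)\le\Phi F(x_1),\tag{A.1}$$

$$\mathsf V:=\sum_x\mu(x)v(x)\le55\Lambda+25H\sqrt W\;\mathbb E\sum_{h=1}^H[d_h-1]_+.\tag{A.2}$$

*Proof.* We may assume $\Phi>0$. The variables $\xi_h:=X_{h+1}-X_h+d_h$ are martingale differences with $|\xi_h|\le\Phi$. Moreover, $\mathsf V=\sum_h\mathbb E\xi_h^2$ and $\mathbb E\sum_hd_h=F(x_1)$. For $a\le b$, put

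$$M_{a,b}:=X_a+\sum_{a\le h<b}\xi_h=X_b+\sum_{a\le h<b}d_h.$$

The triangle inequality gives $G(M_{a,b})\le G(X_b)+2\,\mathbb E\sum_{a\le h<b}d_h$. Since $G(X_1)=G(X_{H+1})=0$, every partition of the steps into blocks $[a,b)$ satisfies

$$\sum_{[a,b)}\big(G(M_{a,b})-G(X_a)\big)\le2F(x_1).\tag{A.3}$$

*Proof of (A.1).* Use blocks of length one, and condition on the vertices of two independent trajectories at step $h$. If the vertices differ, Jensen's inequality shows that adding $\xi_h$ and $\xi_h'$ does not reduce the expected distance between their values. If both vertices equal $x$, the expected distance increases by

$$\mathbb E|\xi_h-\xi_h'|\ge\mathbb E(\xi_h-\xi_h')^2/\Phi=2v(x)/\Phi.$$

Substituting into (A.3) proves (A.1).

*The first three terms.* Since $d_h\ge0$ and $X_h\le H$, we have $\mathbb E(H-X_{h+1})^2\ge\mathbb E(H-X_h)^2+\mathbb E\xi_h^2$. Summing gives $\mathsf V\le H^2$. Since $v(x)\le\Phi^2/4$, we also have $\mathsf V\le B\Phi^2/4$, as in Zuo et al. Cauchy–Schwarz and (A.1) give

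$$\mathsf V^2\le\sum_x\mu(x)^2v(x)\cdot\sum_xv(x)\le\Phi H\cdot\frac{WH\Phi^2}4.$$

This proves (A.2) unless the fourth term of $\Lambda$ is the smallest. In that case, comparison with the third and first terms gives $\Phi\ge W^2\ge1$ and $W^{3/2}\Phi\le H$.

*Confinement.* Divide the steps into at most $3H/\Phi$ blocks, each of length at most $\lfloor\Phi\rfloor$. Fix a block $[a,b)$, and let $\mathcal X$ be the set of values of $F$ at step $b$. Thus $|\mathcal X|\le W$.

Every vertex in the block has value within $2\Phi$ of $\mathcal X$. To see this, start at the vertex and follow actions with drift at most one until step $b$. Each such action has a successor with increment $\xi\ge0$ and one with $\xi\le0$. We can therefore choose successors so that the partial sums of the increments stay in $[-\Phi,\Phi]$. The total drift on this path is at most $\Phi$, which proves the assertion.

Now split the actual trajectory within the block into *segments*. A segment ends at the end of the block, or just after the step at which its accumulated drift first exceeds $2\Phi$. If step $h$ belongs to a segment starting at $a'$, then $|M_{a',h}-X_h|\le2\Phi$. Hence the interval between $M_{a',h}$ and $M_{a',h+1}$ lies in

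$$U:=\mathcal X+[-5\Phi,5\Phi].$$

The martingale of each segment therefore stays in one connected component of $U$. The measure of $U$ is at most $10W\Phi$.

*First segments.* Let $w_{a,b}$ be the contribution to $\mathsf V$ of the first segment of the block. Let $Z$ be the value of its martingale when that segment ends. Optional stopping gives

$$\mathbb E[Z\mid X_a]=X_a,\qquad\mathbb E[M_{a,b}\mid Z]=Z,\qquad\mathbb E(Z-X_a)^2=w_{a,b}.$$

By Lemma A.1,

$$G(M_{a,b})-G(X_a)\ge G(Z)-G(X_a)\ge\frac{2w_{a,b}^2}{(10W\Phi)^3}.$$

Equation (A.3) and Cauchy–Schwarz now yield

$$\sum_{[a,b)}w_{a,b}\le\sqrt{\frac{3H}{\Phi}\cdot H(10W\Phi)^3}\le55\,HW^{3/2}\Phi.$$

*Later segments.* Given the history at its start, each later segment contributes at most $(10W\Phi)^2/4$ in expectation, by confinement. The preceding segment has at most $\Phi$ steps and drift greater than $2\Phi$, so its sum of $[d_h-1]_+$ exceeds $\Phi$. All later segments together therefore contribute at most $25W^2\Phi\,\mathbb E\sum_h[d_h-1]_+$. Since $W^2\Phi\le H\sqrt W$, this proves (A.2). ∎

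*Proof of Theorem 1.* Take the vertices reachable under $\pi$, allow only the actions of $\pi$, and set $F=V^\pi$. The drift equals the reward, so the last term of (A.2) vanishes. ∎

## Appendix B: Proof of Theorem 2

We build a gadget that runs a long random walk using few states. We then choose its parameters and combine copies of it. All costs are zero.

Fix powers of two $n\ge8$ and $m\ge1$, a real number $\sigma>0$, and a positive integer $q$ with $qm^2\ge\sigma$. Set $L:=nm$ and $g:=\max\{1,m/(8n)\}$.

A token has an integer *position* $y\in\{0,\ldots,L-1\}$, initially $L/2$. Its *lane* is $\lfloor y/m\rfloor$. It goes through $n^2$ rounds. A *cell* is a pair $(u,p)$ consisting of a round $u\in\{0,\ldots,n^2-1\}$ and a lane $p\in\{0,\ldots,n-1\}$. Time is divided into *slots* of $qm^2$ steps.

### B.1 The Schedule

**Lemma B.1.** *The cells can be assigned to distinct slots among the first $4n^3$ so that:*

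*(i) $(u,p)$ precedes $(u+1,p')$ whenever $|p-p'|\le1$;*

*(ii) any $t$ consecutive slots contain cells from at most $8\sqrt t$ lanes.*

*Proof.* Write $u=in+u'$ with $0\le u'<n$. Place $(u,p)$ at the point $(u',u'+p)$ in the $i$th copy of $\{0,\ldots,2n-1\}^2$. Number the points in each copy by interleaving the binary digits of their coordinates. Concatenate the $n$ copies, leaving unused slots empty.

This numbering increases in each coordinate, which gives (i). Claim (ii) is immediate if $t\ge n^2$. Otherwise, choose $j$ with $t\le4^j<4t$. The $t$ slots meet at most two aligned runs of $4^j$ slots. Each run is a square of side $2^j$, on which the difference of the coordinates takes fewer than $2^{j+1}<4\sqrt t$ values. ∎

### B.2 The Gadget

**Walking.** A token in lane $p$ that has completed $u$ rounds performs its next round in the slot of cell $(u,p)$. If $p\in\{0,n-1\}$, it stays in place. Otherwise, it makes $m^2$ moves of a simple random walk, absorbed for the rest of the slot at $(p-1)m$ and $(p+2)m-1$. It receives no reward in this slot. Its lane changes by at most one, so its next cell has a later slot by Lemma B.1(i).

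Each move lasts $q$ steps. Unless the token is absorbed, the move contains exactly one fair toss that changes $y$ by $\pm1$. Until the toss, action $A$ waits and every other action triggers it. At the last of the $q$ steps, action $A$ also triggers it. Actions have no other effect anywhere in the gadget.

**Waiting.** Suppose the token left its last cell at position $y$ and is still waiting in the $t$th slot after that cell. Let $i:=\lfloor\log_2t\rfloor$. If $2^i<g$ and binary digit $i$ of $y$ is one, the position decreases by one during this slot. The token then receives reward $\sigma$, divided evenly over the slot. Otherwise, nothing happens. Nothing happens before the first cell either.

The slots $2^i\le t<2^{i+1}$ thus clear digit $i$. Waiting lowers the position by at most $g-1$ per round. It never changes the lane, because $g$ divides $m$.

**Final payment.** After all $4n^3$ slots, a token at position $y$ receives $\sigma y$, divided evenly over $\lceil L\sigma\rceil$ steps. All trajectories then merge.

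A *coin* is a triple consisting of a cell, a move index, and a position at which a toss occurs. The probability $\mu(x)$ of reaching coin $x$ is the same for every policy.

**Lemma B.2.** *The gadget has rewards in $[0,1]$, horizon $4n^3m^2q+\lceil L\sigma\rceil$, and width $O(m+n^2)$. Every path contains at most $L^2$ tosses. Under every policy, the two outcomes of a toss differ in value by $2\sigma$. Moreover,*

$$\sum_{\text{coins }x}\mu(x)\ge\frac{L^2}{18},\qquad\sum_{\text{coins }x}\mu(x)^2\le L.\tag{B.1}$$

*Proof.* The reward, horizon and toss bounds follow from the construction.

*Values.* Every unit of position lost while waiting is paid as reward $\sigma$. The total reward from the start or end of a move at position $y$ is therefore

$$\sigma\,(y+\text{sum of all future tosses}).\tag{B.2}$$

The value there is $\sigma y$. Similarly, the initial value is $\sigma L/2$. Applying (A.1) with span $2\sigma$ and $v(x)=\sigma^2$ at each toss gives the second inequality in (B.1).

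*Width.* A walking token needs only its position and a flag recording whether the current toss has occurred. This takes at most $6m$ states.

A waiting token needs only its last cell and the integer $\lfloor y/\min\{2^i,g\}\rfloor$. Together with the time, these determine its current position and all subsequent behavior. Since $y$ lies in one of three lanes, a cell whose slot was $t$ slots ago accounts for at most $6m/t+3m/g$ states.

Call a past cell *live* if some token can still be waiting after it. Once $(u+2,p)$ has passed, so have all cells $(u+1,p')$ with $|p'-p|\le1$. Hence only the two most recent cells of each lane can be live, and there are at most $2n$ live cells. By Lemma B.1(ii), at most $16\sqrt t$ of them have age at most $t$. The $j$th youngest therefore has age at least $j^2/256$. The number of waiting states is at most

$$1+\sum_{j=1}^{2n}\Big(\frac{1536\,m}{j^2}+\frac{3m}g\Big)=O(m+n^2).$$

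The final payment needs one state for each position possible after the last slot, and these obey the same bound.

*Expected number of tosses.* Consider a round in an interior lane. Both absorbing points are at distance at least $m$ from the start. If absorption has probability $\alpha$, the expected number of tosses is at least $(1-\alpha)m^2$. It also equals the expected squared displacement, which is at least $\alpha m^2$. It is therefore at least $m^2/2$.

Let $T$ be the total number of tosses, let $Z$ be their sum, and let $\beta$ be the probability of ever entering a boundary lane. Every round begins in an interior lane with probability at least $1-\beta$, so $\mathbb ET\ge(1-\beta)L^2/2$.

A token in a boundary lane never tosses again and is at least $L/2-m\ge3L/8$ from its starting position. Waiting accounts for at most $n^2(g-1)\le L/8$ of this distance. Hence $\mathbb ET=\mathbb EZ^2\ge\beta L^2/16$. The two bounds together give $18\,\mathbb ET\ge L^2$. ∎

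### B.3 Choice of Parameters

Let $W\ge1$, $1\le B\le H$ and $0<\Phi\le H$ be real numbers, and write $\Lambda=\Lambda(W,H,B,\Phi)$. We first meet these parameter bounds up to universal factors.

Set $\sigma:=\Phi$ and $\ell:=\max\{1,\Lambda/(H\Phi)\}$. Let $m$ be the largest power of two at most $\min\{\ell,W\}$. Let $n$ be the smallest power of two at least $8\ell/m$. Then $L\asymp\ell$.

Since $\Phi^2\le\Lambda\le H^2$, we have $(\ell\Phi)^2\le\Lambda$. Thus $N:=\lceil\Lambda/(\ell\Phi)^2\rceil$ satisfies

$$NL^2\asymp\Lambda/\Phi^2\le B,\qquad NL\Phi\asymp\Lambda/(\ell\Phi)\le H.\tag{B.3}$$

We claim that

$$n^2\lesssim m,\qquad Nn^3m^2\lesssim H,\qquad Nn^3\Phi\lesssim H.$$

If $\ell\le W$, then $n\le16$, and the first two claims follow from (B.3). Otherwise, $m\asymp W$ and $n\asymp\Lambda/(H\Phi W)$. The fourth term of $\Lambda$ then gives $n^2\lesssim W$, and the third gives

$$Nn^3m^2=nNL^2\asymp\frac{\Lambda^2}{HW\Phi^3}\le H.$$

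In both cases, $Nn^3\Phi=(n^2/m)\,NL\Phi\lesssim H$.

Now set $q:=\lceil\max\{H/(Nn^3m^2),\Phi/m^2\}\rceil$ and $J:=\lceil W/m\rceil$. Then $qm^2\ge\sigma$, and

$$Nn^3m^2q\asymp H,\qquad NL^3qJ\asymp WH.\tag{B.4}$$

The instance starts with a uniformly random transition into one of $J$ disjoint chains. Each chain consists of $N$ gadgets in series. By Lemma B.2, (B.3) and (B.4), the instance has width $O(W)$, horizon $O(H)$, branching depth $O(B)$ and span $2\Phi$. Every policy has transition variance at least $N\Phi^2L^2/18\asymp\Lambda$.

*Proof of Theorem 2.* Apply the construction to $(W,H,B,\Phi)/C_0$ for a sufficiently large $C_0\ge3$. Pad it with unreachable states and final zero-reward steps. The result meets all the required parameter bounds, and the rescaling reduces $\Lambda$ by a factor of at most $C_0^{7/2}$. ∎

## Appendix C: Proof of Theorem 3

We recall the guarantee for SVAE and then bound its accumulated variance using Proposition A.2.

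Let $\tau_k$ be the first step of episode $k$ with an unsafe action, or $H+1$ if there is none. Let $Y_k\le H^3$ be the sum, over steps $h<\tau_k$, of the conditional variance of $V^\star$ at the next vertex. Set $\mathbb V_\Sigma:=\sum_kY_k$. Zuo et al. (2026, Theorem 2 and Proposition C.1) prove that, with probability at least $1-\delta$, both of the following hold:

$$\mathcal R(K)\le\widetilde O\Big(\sqrt{SAH\,\mathbb V_\Sigma}+S\sqrt{AH^3\min\{K,\mathcal C\}}+S^2AH^2\Big),\tag{C.1}$$

$$\sum_{k=1}^K\mathbf 1\{\tau_k\le H\}\le\widetilde O(\min\{K,\mathcal C\}).\tag{C.2}$$

The first term of (C.1) comes from the first inequality of their visit-count lemma (Lemma C.7). That inequality applies Cauchy–Schwarz to $\sum_{x,a}\sqrt{N(x,a)v(x,a)}$. Here $N(x,a)$ counts visits before the first unsafe action, and $v(x,a)$ is the conditional variance of $V^\star$. Only pairs on safe paths have nonzero counts, and there are at most $WAH$ of them. Hence (C.1) holds with $\sqrt{WAH\,\mathbb V_\Sigma}$ as its first term.

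*Proof of Theorem 3.* Let $\mathbb E_k$ denote expectation given the history before episode $k$, and put $p_k:=\mathbb E_k\mathbf 1\{\tau_k\le H\}$. Following Zuo et al., form a safe policy $\bar\pi^k$ by replacing every unsafe action of $\pi^k$ at a safe vertex with the action of $\pi^\star$. The two policies can be coupled to agree before $\tau_k$. In particular, their values differ by at most $Hp_k$.

Apply Proposition A.2 to $\bar\pi^k$ and $F=V^\star$, taking the vertices on safe paths and allowing all safe actions. The drift of an action is its reward plus its nonnegative suboptimality gap, so both hypotheses hold with $\Phi=S^\star$. Moreover, $[d_h-1]_+$ is at most the gap, and the expected sum of the gaps is $V^\star(x_1)-V^{\bar\pi^k}(x_1)$. Therefore

$$\mathbb E_kY_k\le55\Lambda+25H\sqrt W\,\big(V^\star(x_1)-V^{\pi^k}(x_1)+Hp_k\big).$$

By Freedman's inequality, with probability at least $1-\delta$,

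$$\mathbb V_\Sigma\le2\sum_k\mathbb E_kY_k+\widetilde O(H^3),\qquad\sum_kp_k\le2\sum_k\mathbf 1\{\tau_k\le H\}+\widetilde O(1).$$

We may assume $\mathcal R(K)\ge0$. Combining these inequalities with (C.2) and $W\le S$ gives

$$\sqrt{WAH\,\mathbb V_\Sigma}\le\widetilde O\Big(\sqrt{WAHK\Lambda}+\sqrt{S^2AH^2\,\mathcal R(K)}+S\sqrt{AH^3\min\{K,\mathcal C\}}+S^2AH^2\Big).$$

Substitute this into the version of (C.1) with $W$. By Young's inequality, the term containing $\mathcal R(K)$ is at most $\mathcal R(K)/2+\widetilde O(S^2AH^2)$. Rearranging proves the theorem. ∎

## Appendix D: Proof of Theorem 4

We start from the instance of Appendix B.3 and hide one slightly favorable way to toss each rarely visited coin. We rescale the parameters at the end.

*Construction.* Each coin can be tossed by $M:=q(A-1)+1$ different step–action pairs, which we call its *arms*. We have $M\ge2$ and $M\asymp qA$. A policy $\pi$ determines one arm $\pi[x]$ for each coin $x$.

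Let $\mu(x)$ now denote the probability of reaching coin $x$ in the full instance with fair tosses. Call $x$ *light* if $\mu(x)\le36/(JL)$. In a single gadget, the second inequality in (B.1) shows that coins of probability above $36/L$ have probabilities summing to at most $L^2/36$. The first inequality in (B.1) then gives

$$\sum_{x\text{ light}}\mu(x)\ge\frac{NL^2}{36}.\tag{D.1}$$

For each light coin, choose an arm $\theta_x$ independently and uniformly. This arm moves the token up with probability $1/2+\varepsilon$, where

$$\varepsilon:=c\sqrt{MJL/K}$$

and $c\le1/48$ is a universal constant. All other arms remain fair. By (B.3) and (B.4),

$$(\varepsilon NL^2)^2=c^2\,\frac{NL^2\cdot NL^3MJ}K\lesssim c^2\,\frac{BWAH}K.$$

Since $K\ge WAHB$, we can fix $c$ so that $\varepsilon NL^2\le1/4$.

*Instance properties.* Each path contains at most $NL^2$ tosses. By (B.2), the tilts increase the value of any policy at any vertex by an amount between $0$ and $2\Phi\varepsilon NL^2\le\Phi/2$. Hence $S^\star\le5\Phi/2$. At each coin, the optimal value after moving up exceeds that after moving down by at least $\Phi$.

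The tilts multiply the probability of any sequence of tosses by a factor between $(1-2\varepsilon)^{NL^2}\ge1/2$ and $(1+2\varepsilon)^{NL^2}\le2$. Every policy therefore reaches coin $x$ with probability in $[\mu(x)/2,2\mu(x)]$. The supports are unchanged, and $\mathcal C=0$ because all costs are zero.

*Regret.* A wrong arm at a light coin has suboptimality gap at least $\varepsilon\Phi$. The value loss of a policy is its expected sum of gaps, so

$$V^\star(x_1)-V^\pi(x_1)\ge\frac{\varepsilon\Phi}2\sum_{x\text{ light}}\mu(x)\,\mathbf 1\{\pi[x]\ne\theta_x\}.\tag{D.2}$$

Fix a light coin $x$ and all the other hidden arms. Let $\mathbb P_a$ be the law of the interaction when $\theta_x=a$, and let $\mathbb P_0$ be its law when every arm of $x$ is fair. Let $T_a$ count uses of arm $a$ at $x$. The occupancy bound also holds under $\mathbb P_0$, so $\sum_a\mathbb E_0T_a\le2K\mu(x)$. The chain rule gives

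$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)=-\tfrac12\log(1-4\varepsilon^2)\,\mathbb E_0T_a\le4\varepsilon^2\,\mathbb E_0T_a.$$

Pinsker's and Jensen's inequalities imply, for every episode $k$,

$$\frac1M\sum_{a=1}^M\mathbb P_a(\pi^k[x]=a)\le\frac1M+2\varepsilon\sqrt{\frac{K\mu(x)}M}\le\frac12+12c\le\frac34.$$

Average (D.2) over the hidden arms, sum over episodes, and use (D.1). This gives

$$\mathbb E[\mathcal R(K)]\ge\frac{K\varepsilon\Phi NL^2}{288}=\frac c{288}\sqrt{K\cdot\Phi^2NL^2\cdot NL^3MJ}\asymp\sqrt{K\cdot\Lambda\cdot WAH},$$

where the last step uses (B.3) and (B.4). Some fixed choice of hidden arms attains at least this average.

Finally, apply the construction to $(W,H,B,\Phi)/C_0$ and pad it as in the proof of Theorem 2. The resulting instance lies in $\mathfrak M(W,B,\Phi)$, and the lower bound changes by only a universal factor. ∎
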